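# The Norm Bound as Effective Dimension in Learning Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known Structural Risk Minimization (SRM) guarantees for learning deterministic dynamics from $N$ trajectories of length $T$ decay as $N^{-1/2}$ for every $T$. For norm-constrained classes in unrestricted state dimension, this rate is optimal when $T=1$. Along a trajectory, however, every input but the first is an output of the unknown map, so the norm constraint also restricts the data. We show that, as a result, the squared norm bound $d$ replaces the state dimension in the learning rate. No mixing or stability assumption beyond bounded states is needed. For Matérn kernels of smoothness $\nu\in(1,3]$, the minimax error is of order
$$\frac1{T\sqrt N}+\frac1N+N^{-1/2-\nu/d},$$
in the sense that the upper bound holds with any real number above $d$ and the lower bound with any positive integer below $d$. For Gaussian kernels with $d>1$, the first two terms give the exact order. For $\nu\le1$, no horizon gives a polynomial gain. For Frobenius-constrained ReLU networks, the long-horizon exponent exceeds $1/2$ at every depth, and the excess is $\Theta(1/d)$ at depth two. A new SRM scheme with computable penalties attains our upper bounds adaptively, up to a logarithm.

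## I. Introduction

Data-driven models are used to forecast systems, such as discretized flows and large networks, whose state dimension can exceed the number of recorded trajectories. Guarantees for such systems are naturally expressed through a norm of the model. Stamouli, Chatzipantazis and Pappas [1] developed SRM for deterministic dynamics with random initial condition, over norm-constrained Reproducing Kernel Hilbert Spaces (RKHSs) and Neural Network (NN) classes. In their bounds, the norm multiplies $N^{-1/2}$, and the horizon does not affect the rate. This leaves a question that has no counterpart in regression: *can a map of bounded norm keep producing inputs on which it is hard to learn?*

Rates that improve with the horizon are known for stochastic systems under stability, mixing or ergodicity assumptions [2]–[4], and for linear models under a small-ball condition [5]. These mechanisms are unavailable here, since a trajectory may be periodic. For deep norm-constrained networks, the standard complexity bounds correspond to the rate $N^{-1/2}$ [6], [7].

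It is also known that prediction is easier on a low-dimensional attractor [8], and kernel methods adapt to an *assumed* box-counting dimension [9]. Separately, compactness of the derivative forces invariant sets of differentiable maps to be finite-dimensional [10], [11], and smoothness makes them nearly flat [12]. Attractor dimensions of driven recurrent networks are bounded in [13] through the dimension of the input. We build on these ideas, but we need estimates that hold in finite time, cover nonsmooth maps, and depend only on the norm bound.

In this paper, we answer the question above and quantify its effect on learning. We make four contributions:

1. We give an SRM scheme whose penalty measures how well a class can be interpolated from other trajectories. The penalty contains no factor of the state dimension.
2. We prove that if every layer of the dynamics has squared Frobenius norm at most $d$, then the states at time $t$ have dimension at most $d$ down to scale $e^{-t/2}$.
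3. We derive computable penalties and rates for RKHS and NN classes. To our knowledge, these are the first rates faster than $N^{-1/2}$ for these dynamics that are uniform in the state dimension and the initial distribution.
4. We prove lower bounds for every horizon, which show that the norm bound must appear in the exponent.

The proofs are deferred to Appendix B.

## II. Rademacher-based SRM for Nonlinear Dynamics

We first recall the setting of [1]. The system is
$$x_{t+1}=f_*(x_t),\qquad x_0=\xi\sim\mathcal D,$$
where $f_*:\mathbb R^n\to\mathbb R^n$ and $\mathcal D$ are unknown. Let $\mathcal X_t$ be the set of possible states at time $t$.

**Assumption 1.** For a known $B>0$, the sets $\mathcal X_0,\dots,\mathcal X_T$ lie in the Euclidean ball of radius $B$.

The true error of a predictor $f$ is
$$\mathrm{er}_{\mathcal D}[f]=\mathbb E\,\frac1T\sum_{t=0}^{T-1}\ell\big(f(x_t)-x_{t+1}\big).$$
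The training error $\widehat{\mathrm{er}}_S[f]$ is the corresponding average over a set $S$ of $N$ independent trajectories. We write $S_t$ for their $N$ states at time $t$, and $\|u\|_{S_t}$ for the root mean square of a function $u$ on $S_t$.

Given classes $\mathcal F_1,\dots,\mathcal F_K$, the scheme of [1] minimizes the training error plus a penalty. The penalty is a time average of the empirical Rademacher complexities $\widehat{\mathcal R}_{S_t}$ (see Appendix A), summed over the $n$ output components. The explicit penalties in [1] scale as $n/\sqrt N$, and the guarantee has a further confidence term of order $1/\sqrt N$.

**Remark 1.** We use the loss $\ell(v)=\min\{\|v\|,2B\}$. If a predictor is clipped to the ball of radius $B$, its Euclidean error is at most its $\ell$-error before clipping. Hence our upper rates extend to every locally Lipschitz loss that vanishes at zero, at the cost of its Lipschitz constant.

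## III. Anchored SRM for Learning Nonlinear Dynamics

In this section, we formulate our problem, present the SRM method, and state the geometric result that controls its penalty.

### A. The Horizon Problem

We consider classes of the form
$$\mathcal F=\{W\phi(\cdot):\|W\|_F\le M,\ \phi\in\Phi\},\tag{1}$$
where $\Phi$ is a set of feature maps into a separable Hilbert space and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. The associated scalar class is
$$\mathcal G=\{\langle w,\phi(\cdot)\rangle:\|w\|\le M,\ \phi\in\Phi\}.$$
For convenience, the learner receives $2N$ trajectories. The *dimension-free minimax error* is
$$\mathfrak M(N,T)=\sup_n\ \inf_{\hat f}\ \sup_{f_*\in\mathcal F,\ \mathcal D}\ \mathbb E\,\mathrm{er}_{\mathcal D}[\hat f].$$
Here $\hat f$ ranges over all learning algorithms and $(f_*,\mathcal D)$ satisfies Assumption 1. For networks, the outer supremum also covers the width.

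**Problem 1.** Determine how $\mathfrak M(N,T)$ depends on $N$, $T$ and $M$. Design an SRM scheme that attains this error without knowing which class of a hierarchy contains $f_*$.

Constants $C,c>0$ may depend on $B$, the norm bound, the kernel parameters, the depth and auxiliary exponents. They never depend on $n$, $N$, $T$, the width, $f_*$ or $\mathcal D$. As usual, we take suprema to be measurable and empirical minima to be attained.

### B. Anchored SRM Method

Split the data into halves $S$ and $S'$. The states of $S'$ at times $t<T$ form the set $A$ of *anchors*, on which $f_*$ is known. For each class $\mathcal F_k$, choose a linear rule
$$\Pi_ku(x)=\sum_{z\in A}a_{k,z}(x)\,u(z)$$
whose real coefficient functions are determined by $S'$. Set $\Delta_k=I-\Pi_k$. The *anchored version* of $f\in\mathcal F_k$ is
$$f^{(k)}=f+\Pi_k(f_*-f).$$
Its prediction error is $\Delta_kf-\Delta_kf_*$. Correcting a model by its error at a similar past state is an established forecasting idea [14], [15]. The same device reduces variance in Monte Carlo integration [16].

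Let $\rho_k$ be a function, determined by $S'$, with $\rho_k(x)\ge\sup_{u\in\mathcal G_k}|\Delta_ku(x)|$. Set $b_k(x)=\rho_k(x)+\|\Delta_kf_*(x)\|$, which can be evaluated on $S_t$ from the data.

**Theorem 1 (Anchored SRM).** *Let $\mathcal F_1,\dots,\mathcal F_K$ have the form (1). Fix $\delta\in(0,1)$ and put $L_\delta=\log(5K/\delta)$. Given bounds $R_{k,t}\ge\widehat{\mathcal R}_{S_t}(\Delta_k\mathcal G_k)$, define*
$$r_k=\frac1T\sum_{t=0}^{T-1}\Big(90R_{k,t}+\|b_k\|_{S_t}\sqrt{2L_\delta/N}\Big),\qquad \epsilon_k=r_k+\frac{15BL_\delta}{N}.$$
*Let $f^{\rm SRM}$ be an anchored predictor minimizing $\widehat{\mathrm{er}}_S[f^{(k)}]+r_k$ over $k$ and $f\in\mathcal F_k$. With probability at least $1-\delta$, for all $k$ and all $f\in\mathcal F_k$,*
$$\big|\mathrm{er}_{\mathcal D}[f^{(k)}]-\widehat{\mathrm{er}}_S[f^{(k)}]\big|\le\epsilon_k,\qquad \mathrm{er}_{\mathcal D}[f^{\rm SRM}]\le\mathrm{er}_{\mathcal D}[f^{(k)}]+2\epsilon_k.\tag{2}$$
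*Moreover, if $f_*\in\mathcal F_k$, then any $\hat f\in\mathcal F_k$ that fits all observed transitions satisfies*
$$\mathbb E\,\mathrm{er}_{\mathcal D}[\hat f]\le\frac{30}T\sum_{t=0}^{T-1}\mathbb E R_{k,t}.\tag{3}$$

**Remark 2 (Adaptation).** The guarantee (2) does not require $f_*$ to belong to the hierarchy. If $f_*\in\mathcal F_k$, then $f_*^{(k)}=f_*$ and $b_k\le2\rho_k$. The choice $\delta=1/(2N)$ then gives $\mathbb E\,\mathrm{er}_{\mathcal D}[f^{\rm SRM}]\le2\mathbb E\epsilon_k+B/N$.

### C. Effective Dimension of the States

Anchoring helps when new states resemble the anchors. At time zero they need not, because $\mathcal D$ is arbitrary. The next theorem shows that the norm constraint soon forces such a resemblance.

**Theorem 2 (Norm Bound as Dimension).** *Suppose $f_*=W_D\circ\vartheta_D\circ\cdots\circ W_1\circ\vartheta_1$, where the $\vartheta_j$ are 1-Lipschitz maps between Hilbert spaces and the $W_j$ are linear with $\|W_j\|_F^2\le d$. For every $p>d$ there is $C=C(p,d,D,B)$ with the following property. If $Ce^{-t/2}\le r\le1$, then any subset of $\mathcal X_t$ with pairwise distances greater than $r$ has at most $Cr^{-p}$ points.*

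For integer $d$, the projection onto $d$ coordinates shows that the threshold $d$ cannot be lowered. The proof tracks a random state through the layers and shows that $d/2$ nats per layer suffice to divide its conditional variance by $e$.

## IV. Explicit Anchored SRM for RKHS and NN Classes

We now give computable choices of $\Pi_k$, $\rho_k$ and $R_{k,t}$, and bound the resulting errors. We omit the class index where possible.

### A. RKHS-based Anchored SRM

Let $\kappa$ be a kernel with RKHS $\mathbb H$ and feature map $\phi(x)=\kappa(\cdot,x)$. Then (1) becomes
$$\mathcal F_{\rm RKHS}(\kappa,M)=\Big\{f:\sum_{j=1}^n\|f_j\|_{\mathbb H}^2\le M^2\Big\}.$$
We constrain the components jointly, so that the constraint does not weaken as $n$ grows. The componentwise bound $\mathcal B$ of [1] implies ours with $M=\sqrt n\,\mathcal B$.

The Matérn kernel of smoothness $\nu$ and scale parameter $\gamma$ is
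$$\kappa_{\nu,\gamma}(x,x')=\mathbb E\,e^{-\Gamma\|x-x'\|^2},\qquad\Gamma=\gamma\nu/U,\quad U\sim\mathrm{Gamma}(\nu,1).$$
The Gaussian kernel is the case $\nu=\infty$, where $\Gamma=\gamma$. We define
$$d=2M^2\,\mathbb E\Gamma=\begin{cases}2\gamma M^2,&\nu=\infty,\\ 2\gamma M^2\nu/(\nu-1),&1<\nu<\infty,\\ \infty,&\nu\le1,\end{cases}$$
and
$$\psi_p(N,T)=\frac1{T\sqrt N}+\frac1N+N^{-1/2-\nu/p},$$
where the last term is absent for $\nu=\infty$.

Let $\Pi$ be kernel interpolation, so that $\Pi\phi(x)$ is the orthogonal projection of $\phi(x)$ onto the span of $\phi(A)$. The length of the residual is the power function
$$P(x)=\big(\kappa(x,x)-\kappa(x,A)\kappa(A,A)^\dagger\kappa(A,x)\big)^{1/2}.$$

**Theorem 3 (RKHS-based Anchored SRM).** *For any kernel, Theorem 1 applies with $\rho=MP$ and $R_t=M\|P\|_{S_t}/\sqrt N$. If $f_*\in\mathcal F_k=\mathcal F_{\rm RKHS}(\kappa_{\nu,\gamma},M)$ with $1<\nu\le\infty$, then for every $p>d$,*
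$$\mathbb E\epsilon_k\le CL_\delta\,\psi_p(N,T),\qquad\mathfrak M(N,T)\le C\psi_p(N,T).$$

### B. NN-based Anchored SRM

As in [1], let $\mathcal F_{\rm NN}(D,H,M)$ consist of the networks $f=W_D\phi_D$ of depth $D\ge2$ and width $H$, where
$$\phi_1(x)=(x,1),\qquad\phi_{j+1}(x)=\big(\mathrm{relu}(W_j\phi_j(x)),1\big),\qquad\|W_j\|_F\le M.$$
Here we set $d=M^2$. Let $z(x)$ be an anchor nearest to $x$, and put $\Pi u(x)=u(z(x))$ and $\varrho(x)=\|x-z(x)\|$.

The penalty at time $t$ uses two summaries of $S_t$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix with rows $(x,1)/\sqrt N$, $x\in S_t$. Next, order $S_t$ by repeatedly selecting a point farthest from those already selected. Let $q_l$ be the largest distance from a point of $S_t$ to the first $l$ points, with $q_l=0$ for $l\ge N$. Define $\beta_1(r)=r$ and
$$\beta_{j+1}(r)=\beta_j(r)+\min_{l\ge1}\Big\{2\tau_j(l)+4r\sqrt{l\log\big(e+2(B+j)/r\big)}\Big\},\tag{4}$$
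where $\tau_1(l)=(\sum_{i>l}s_i^2)^{1/2}$, $\tau_j(l)=\beta_j(q_l)$ for $j\ge2$, and $\beta_j(0)=0$.

**Theorem 4 (NN-based Anchored SRM).** *For $M\ge1$, Theorem 1 applies with*
$$\rho=M^D\varrho,\qquad R_t=2M^D\beta_D(\|\varrho\|_{S_t})/\sqrt N.$$
*Suppose $f_*\in\mathcal F_k=\mathcal F_{\rm NN}(D,H,M)$ with $d\ge2$, and define*
$$\alpha_2=\frac1{2d},\qquad\frac1{\alpha_{j+1}}=d+\frac d{2\alpha_j}.$$
*Then for every $\alpha\in(0,\alpha_D)$, both $\mathbb E\epsilon_k/L_\delta$ and $\mathfrak M(N,T)$ are at most*
$$C\Big(\frac1{T\sqrt N}+N^{-1/2-\alpha}\Big).$$

**Remark 3.** These rates are most informative when $n\gg d$. A map whose Jacobian is close to the identity needs $d\gtrsim n$. The constants in the rates may grow quickly with $d$, but the penalties are computed from the data and do not use them.

## V. Lower Bounds

We now show that the dependence on the horizon and on the norm is intrinsic to the problem.

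**Theorem 5 (Minimax Lower Bounds).** *Suppose $d>1$. The following hold for all $N,T\ge1$.*

*i) For $\mathcal F_{\rm RKHS}(\kappa_{\nu,\gamma},M)$ with $0<\nu\le\infty$,*
$$\mathfrak M(N,T)\ge c\Big(\frac1{T\sqrt N}+\frac1N\Big).$$

*ii) For the same class with $\nu\le3$, we have $\mathfrak M(N,T)\ge c\,\psi_m(N,T)$ for every positive integer $m<d$. For $\nu>3$, this holds for every positive integer $m<d-1$.*

*iii) For $\mathcal F_{\rm NN}(D,H,M)$ and every positive integer $m<d$,*
$$\mathfrak M(N,T)\ge c\Big(\frac1{T\sqrt N}+N^{-1/2-3/(2m)}\Big).$$

**Discussion.** The table summarizes Theorems 3–5. Up to arbitrarily small losses in the exponent, the minimax error lies between two expressions of the form $1/(T\sqrt N)+N^{-1/2-\alpha}$, with $\alpha$ as shown. We write $m=\lceil d\rceil-1$.

| Class | Gain $\alpha$ in the exponent |
|---|---|
| Gaussian with $d>1$, or Matérn with $1<d<2\nu$ | exactly $1/2$, with no loss |
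| Matérn with $1<\nu\le3$ and $d\ge2\nu$ | between $\nu/d$ and $\min\{1/2,\nu/m\}$ |
| Matérn with $\nu\le1$ and any $M>0$ | $0$ |
| ReLU with $D=2$ and $d\ge2$ | between $1/(2d)$ and $3/(2m)$ |
| ReLU with $D\ge3$ and $d\ge2$ | between $\alpha_D>0$ and $3/(2m)$ |

The upper bound in the third row follows from (3) and $P\le1$. In the other rows, the error first falls as $1/T$ and then saturates. It falls because high-dimensional inputs can occur only during a transient. It saturates because the norm budget can sustain a family of periodic orbits of dimension about $d$.

## VI. Future Work

Several gaps remain. For Matérn kernels with $d\ge2\nu$, we determine the effective dimension only to within one, or within two when $\nu>3$. For depth-two networks, our bounds on $\alpha$ differ by a factor that tends to three. For deeper networks they do not match in order. It would also be useful to know how much of the gain survives process noise or low-dimensional control inputs.

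## Appendix

### A. Rademacher Complexity and Standard Tools

For a sample $Z=(z_i)_{i\le N}$ and independent uniform signs $\sigma_i$, let
$$\widehat{\mathcal R}_Z(\mathcal U)=\mathbb E_\sigma\sup_{u\in\mathcal U}\frac1N\sum_i\sigma_iu(z_i).$$
The symbol $\zeta$ denotes a standard Gaussian vector, and $\mathrm{gw}(E)=\mathbb E\sup_{v\in E}\langle\zeta,v\rangle$ is the Gaussian width. We use the following facts.

**(F1)** [17, Theorem 2.1, with $\alpha=1/2$]. Suppose the functions in $\mathcal U$ take values in $[0,2B]$ and have variance at most $v$. With probability at least $1-4e^{-x}$, all their empirical means are within $6\widehat{\mathcal R}_Z(\mathcal U)+\sqrt{2vx/N}+32Bx/(3N)$ of their expectations.

**(F2)** [18, Chapters 1, 3 and 4]. If $G$ is convex and nondecreasing, and the $\varphi_i$ are 1-Lipschitz and vanish at zero, then
$$\mathbb EG\Big(\sup_{v\in E}\sum_i\sigma_i\varphi_i(v_i)\Big)\le\mathbb EG\Big(\sup_{v\in E}\sum_i\sigma_iv_i\Big).$$
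Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. A 1-Lipschitz map does not increase Gaussian width. If $Z_1,\dots,Z_Q$ are $r$-Lipschitz functions of $\zeta$, then $\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+r\sqrt{2\log Q}$.

**(F3)** [19]. In any normed space, $\mathbb E\|\sum_i\sigma_iv_i\|^2\le2(\mathbb E\|\sum_i\sigma_iv_i\|)^2$.

**(F4)** For $a>0$, let $\|E\|_{(a)}$ be the $\ell_a$ quasinorm of the singular values of an operator $E$. Then $\|E^{\otimes q}\|_{(a)}=\|E\|_{(a)}^q$ and $\|JE\|_{(a)}\le\|J\|_{\rm op}\|E\|_{(a)}$. Horn's inequality [20] and Hölder's inequality give $\|WE\|_{(2/(i+1))}\le\|W\|_F\|E\|_{(2/i)}$.

**(F5)** For finite $\nu$, the Matérn RKHS on $\mathbb R^n$ is the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$, with an equivalent norm [21, Chapter 10]. On the unit ball of $\mathbb R^m$, a function $u\in H^{(m+3)/2}(\mathbb R^m)$ belongs to $C_m\|u\|_{H^{(m+3)/2}}$ times the uniformly closed, symmetric convex hull of $\{\mathrm{relu}(w^\top z+b):\|w\|=1,\ |b|\le1\}$ [22, Theorem 1].

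### B. Proofs

#### 1) Proof of Theorem 1

Condition on $S'$, fix $k$, and drop this index. We first prove a contraction inequality with no factor of $n$. For $S_t=(x^i)_{i\le N}$ and any $y_1,\dots,y_N\in\mathbb R^n$, we claim that
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_i\ell\big(\Delta f(x^i)-y_i\big)\le15Q,\qquad Q:=N\widehat{\mathcal R}_{S_t}(\Delta\mathcal G).\tag{5}$$
By (F2), we may replace $\ell$ by the Euclidean norm. We may also subtract $\sum_i\sigma_i\|y_i\|$, which has mean zero. For $j\ge0$, define
$$\Psi_j(\zeta,\sigma)=\sup_{\|w\|\le2^jM,\ \phi\in\Phi}\sum_i\sigma_i\Big(\big|\langle w,\Delta\phi(x^i)\rangle-\zeta^\top y_i\big|-\big|\zeta^\top y_i\big|\Big)\ge0.$$
By (F2) with $G(s)=\max\{s,0\}^2$ and by (F3), we have $(\mathbb E_\sigma\Psi_j^2)^{1/2}\le\sqrt2\,2^jQ$ for every $\zeta$.

Now use $\|v\|=\sqrt{\pi/2}\,\mathbb E|\zeta^\top v|$. For $f=W\phi$, this produces the sum in the definition of $\Psi_j$ with $w=W^*\zeta$. That sum is at most
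$$\Psi_0+\sum_{j\ge1}\mathbf 1\{\|W^*\zeta\|>2^{j-1}M\}\,\Psi_j.$$
Since $\mathbb E\|W^*\zeta\|^4\le3M^4$, the $j$th event has probability at most $3\cdot16^{1-j}$. Cauchy–Schwarz in $\zeta$ therefore gives a bound that does not depend on $f$. After averaging over $\sigma$, the left side of (5) is at most
$$\sqrt\pi\,Q\Big(1+\sqrt3\sum_{j\ge1}4^{1-j}2^j\Big)=\sqrt\pi\,(1+4\sqrt3)\,Q\le15Q.$$

Let $\mathcal L$ be the class of trajectory losses $\xi\mapsto T^{-1}\sum_t\ell(\Delta f(x_t)-\Delta f_*(x_t))$. By (5),
$$\widehat{\mathcal R}_S(\mathcal L)\le\frac{15}T\sum_tR_t.\tag{6}$$
Since $\|\Delta f\|\le\rho$ pointwise, every member of $\mathcal L$ lies between $0$ and $V=\min\{2B,T^{-1}\sum_tb(x_t)\}$. Its variance is thus at most $v:=\mathbb EV^2$.

For a nonnegative variable $Y$, the empirical mean falls below $\mathbb EY-s$ with probability at most $\exp(-Ns^2/(2\mathbb EY^2))$. Apply this to $Y=V^2$, for which $\mathbb EY^2\le4B^2v$, and then use Minkowski's inequality. With probability at least $1-e^{-L_\delta}$,
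$$\sqrt v\le\frac1T\sum_t\|b\|_{S_t}+2B\sqrt{2L_\delta/N}.$$
Combining this with (F1), (6) and $4+32/3<15$ proves the first part of (2) for this class, with failure probability at most $5e^{-L_\delta}=\delta/K$. A union bound covers all classes.

On the same event, if SRM selects the index $\hat k$, then
$$\mathrm{er}_{\mathcal D}[f^{\rm SRM}]\le\widehat{\mathrm{er}}_S[f^{\rm SRM}]+\epsilon_{\hat k}\le\widehat{\mathrm{er}}_S[f^{(k)}]+\epsilon_k\le\mathrm{er}_{\mathcal D}[f^{(k)}]+2\epsilon_k.$$
Finally, a model that fits all transitions equals its anchored version and has zero training error. Symmetrization and (6) give (3). ∎

#### 2) Proof of Theorem 2

Write $\mathrm{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. This equals $\frac12\mathbb E\|Z-Z'\|^2$ for an independent copy $Z'$, so 1-Lipschitz maps do not increase it.

*One layer.* Let $Z$ take finitely many values, let $v=\mathrm{Var}(Z)$, and suppose $\|W\|_F^2\le d$. We construct a noisy observation $Y$ of $Z$ such that
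$$I(Z;Y)\le d/2,\qquad\mathbb E\,\mathrm{Var}(WZ\mid Y)\le v/e.\tag{7}$$
The construction is reverse water-filling [23]. Let $\lambda_i$ be the positive eigenvalues of the covariance of $WZ$. By (F4), $\sum_i\sqrt{\lambda_i}\le\sqrt{dv}$.

If $\sum_i\lambda_i\le v/e$, take $Y$ constant. Otherwise choose $\theta>0$ with $\sum_i\min\{\lambda_i,\theta\}=v/e$. Observe each principal component with $\lambda_i>\theta$ in independent Gaussian noise of variance $(1/\theta-1/\lambda_i)^{-1}$. The best linear estimate of $WZ$ then has mean square error $v/e$. The Gaussian channel bound gives
$$2I(Z;Y)\le\sum_i\log_+(\lambda_i/\theta).$$

For every $s\ge0$, we have $\log_+s+\min\{s,1\}\le2\sqrt{s/e}$. For $s\le1$ this follows from $s\le\sqrt s$, and for $s\ge1$ from $\log\sqrt{s/e}\le\sqrt{s/e}-1$. Summing over $s=\lambda_i/\theta$ and writing $y=\sqrt{v/(e\theta)}$, we obtain
$$2I(Z;Y)\le2\sqrt d\,y-y^2\le d.$$
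This proves (7).

*Many layers.* Take $Q$ points of $\mathcal X_t$ with pairwise distances greater than $r$. For an integer $0\le s\le t$, choose one preimage of each point in $\mathcal X_{t-s}$, and let $X$ be uniform on these preimages. Then $\mathrm{Var}(X)\le B^2$.

Pass $X$ through the $sD$ layers of $f_*^s$. At each layer, apply (7) to the conditional law given the earlier observations. By the chain rule, the full list $Y$ of observations satisfies
$$I(X;Y)\le sDd/2,\qquad\mathbb E\,\mathrm{Var}(f_*^s(X)\mid Y)\le B^2e^{-sD}.$$
Decode by selecting, among the $Q$ points, one nearest to the conditional mean. By Markov's inequality, this fails with probability at most $4B^2e^{-sD}/r^2$.

Let $s$ be the least nonnegative integer for which this bound is at most $1-d/p$. The assumed range of $r$ ensures $s\le t$, and minimality gives $e^{sD}\le Cr^{-2}$. Fano's inequality now yields
$$(d/p)\log Q\le sDd/2+\log2,$$
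so $Q\le Cr^{-p}$. ∎

#### 3) Proof of Theorem 3

Since $\|\Delta\phi(x)\|=P(x)$, the choice of $\rho$ is valid. The choice of $R_t$ is valid because
$$\widehat{\mathcal R}_{S_t}(\Delta\mathcal G)=\frac MN\,\mathbb E\Big\|\sum_i\sigma_i\Delta\phi(x^i)\Big\|\le\frac{M\|P\|_{S_t}}{\sqrt N}.$$
By (3), Remark 2 and Jensen's inequality, both rates follow by summing over $t$ once we show
$$\mathbb EP(x_t)^2\le C\big(e^{-t}+N^{-1}+N^{-2\nu/p}\big).\tag{8}$$

Put $\Lambda^2=2\mathbb E\Gamma$. Then $\|\phi(x)-\phi(x')\|^2=2-2\kappa(x,x')\le\Lambda^2\|x-x'\|^2$. Hence Theorem 2 applies to $f_*=W\phi=(\Lambda W)(\phi/\Lambda)$ with the stated $d$.

*Step 1: a dimension-free Taylor expansion.* Fix a finite $\mu\in[1,\nu)$, so that $\mathbb E\Gamma^\mu<\infty$. Let $\mathsf T(v)$ be the direct sum of the tensors $\|v\|^{2a}v^{\otimes q}$ over integers $a,q\ge0$ with $2a+q\le\mu$. We claim that for each $z$ there is a linear map $J_z$ with
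$$\|J_z\|_{\rm op}\le C,\qquad\|\phi(z+v)-J_z\mathsf T(v)\|\le C\|v\|^\mu\quad\text{for all }v.\tag{9}$$

The kernel has the alternative feature map
$$\phi_0(v)=e^{-\Gamma\|v\|^2}\Big(\sqrt{(2\Gamma)^q/q!}\;v^{\otimes q}\Big)_{q\ge0},$$
viewed as a square-integrable function of $\Gamma$. Expand the exponential and keep the terms of total degree at most $\lfloor\mu\rfloor$ in $v$. With $s=\sqrt\Gamma\|v\|$, the remainder has norm at most $Cs^{\lfloor\mu\rfloor+1}$ when $s\le1$, and at most $Cs^{\lfloor\mu\rfloor}$ when $s\ge1$. Both are at most $Cs^\mu$, whose $L^2$ norm is at most $C\|v\|^\mu$.

The retained terms are linear in $\mathsf T(v)$. Their coefficients are multiples of $\Gamma^{a+q/2}$, which are square-integrable, so this linear map has norm at most $C$. By translation invariance, $\phi_0(v)\mapsto\phi(z+v)$ extends to an isometry of the closed spans. Extend it by zero on the orthogonal complement. Composing the two maps proves (9).

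*Step 2: small sets become flat.* Fix an integer $j\ge1$ and a ball of radius $r\le1$ with center $z$. For $x$ in the ball, put $z_i=f_*^i(z)$ and $v_i=f_*^i(x)-z_i$. Then $\|v_i\|\le Cr$ for $i\le j$.

Call a set *$i$-flat* if it lies within distance $Cr^\mu$ of an ellipsoid $\{Eu:\|u\|\le1\}$ with $\|E\|_{(2/i)}\le C$. The vectors $v_1=W(\phi(x)-\phi(z))$ form a 1-flat set, with $E=2W$.

Suppose the vectors $v_i$ form an $i$-flat set, and let $\tilde v=Eu$ approximate $v_i$. Then $\|\tilde v\|\le Cr$. By Lipschitz continuity and (9), $\phi(z_i+v_i)$ is within $Cr^\mu$ of
$$J_{z_i}\mathsf T(\tilde v)=J_{z_i}\Big(\bigoplus_{a,q}E^{\otimes q}\Big)\big(\|\tilde v\|^{2a}u^{\otimes q}\big)_{a,q}.$$
The last vector has norm at most $C$. By (F4), the features $\phi(z_i+v_i)$ therefore form an $i$-flat set. This set contains $\phi(z_i)$. A second use of (F4) shows that the vectors $v_{i+1}=W(\phi(z_i+v_i)-\phi(z_i))$ form an $(i+1)$-flat set.

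By induction, the features $\phi(f_*^j(x))$ form a $j$-flat set. The $l$th semiaxis of its ellipsoid is at most $Cl^{-j/2}$. Hence these features lie within $Cr^\mu$ of a subspace of dimension at most $\lceil r^{-2\mu/j}\rceil$.

Now fix $p'>d$ and use Theorem 2 to cover $\mathcal X_{t-j}$ by $Cr^{-p'}$ balls of radius $r$. Then $\phi(\mathcal X_t)$ lies within $Cr^\mu$ of a subspace of dimension at most $Cr^{-p'-2\mu/j}$. Given any $s>d/\nu$, we can choose $p'$, $\mu$ and $j$ with $p'/\mu+2/j\le s$. We conclude that, for $Ce^{-t/2}\le\eta\le1$,
$$\phi(\mathcal X_t)\text{ lies within }\eta\text{ of a subspace }V\text{ with }\dim V\le C\eta^{-s}.\tag{10}$$
For $t<j$, this range of $\eta$ is empty once $C$ is large enough.

*Step 3: from subspaces to anchors.* Suppose each of $v_1,\dots,v_Q\in\phi(\mathcal X_t)$ is farther than $2\eta$ from the span of the others. Then there are dual vectors $w_i$ with $\langle w_i,v_l\rangle=\mathbf 1\{i=l\}$ and $\|w_i\|\le1/(2\eta)$.

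Splitting each $v_l$ along $V$ and $V^\perp$ writes the $Q\times Q$ identity as $G_1+G_2$. Here $\operatorname{rank}G_1\le\dim V$, and (F4) gives $\|G_2\|_{(1)}\le Q/2$. Since $G_2$ acts as the identity on the kernel of $G_1$, we also have $\|G_2\|_{(1)}\ge Q-\dim V$. Thus $Q\le2\dim V$.

A fresh state $x_t$ and the $N$ anchors from time $t$ are exchangeable. At most $2\dim V$ of their features are farther than $2\eta$ from the span of the rest. Further anchors only decrease $P$, so in the range of (10),
$$\Pr\big(P(x_t)>2\eta\big)\le\min\{1,C\eta^{-s}/N\}.$$
Since $P\le1$, integration gives $\mathbb EP(x_t)^2\le C(e^{-t}+N^{-1}+N^{-2/s})$ whenever $s\ne2$. For finite $\nu$, choose such an $s$ in $(d/\nu,p/\nu)$. For $\nu=\infty$, choose $s=1$. This proves (8). ∎

#### 4) Proof of Theorem 4

The argument combines layer-by-layer peeling [6] with the clustering idea of Makovoz [24]. Define
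$$\mathcal C_1=\{x\mapsto w^\top(x,1):\|w\|\le1\},\qquad\mathcal C_{j+1}=\mathrm{conv}\big(\pm\mathrm{relu}(\mathcal C_j)\big)+[-1,1].$$
Members of $\mathcal C_j$ are 1-Lipschitz and are bounded by $B+j$ on the states. For $M\ge1$, induction gives $\langle w,\phi_j\rangle\in\|w\|M^{j-1}\mathcal C_j$. Indeed, ReLU is positively homogeneous, and the rows $W_{j,i}$ of $W_j$ satisfy $\sum_i|w_i|\|W_{j,i}\|\le M\|w\|$. Thus $\mathcal G\subset M^D\mathcal C_D$, which justifies $\rho$.

*Validity of the penalty.* Let $\mathbf x=S_t=(x^i)_{i\le N}$. For a list $\mathbf z=(z^i)_{i\le N}$, write $u(\mathbf z)=(u(z^i))_i/\sqrt N$. We prove by induction on $j$ that
$$\mathrm{gw}\{u(\mathbf x)-u(\mathbf z):u\in\mathcal C_j\}\le\beta_j(r)\quad\text{whenever}\quad\frac1N\sum_i\|x^i-z^i\|^2\le r^2.\tag{11}$$
The case $j=1$ is Jensen's inequality, and the case $r=0$ is trivial.

Assume (11) for $j$, and fix $l\ge1$. There is a subspace $V\subset\mathbb R^N$ of dimension at most $l$ such that the projection of $\mathcal C_j(\mathbf x)$ onto $V^\perp$ has Gaussian width at most $\tau_j(l)$. For $j=1$, take the span of the leading left singular vectors. For $j\ge2$, send each sample point to the nearest of the first $l$ selected points, producing a list $\mathbf z'$. Let $V$ consist of the vectors that are constant on the resulting clusters. Then $u(\mathbf z')\in V$, and (11) applied to $\mathbf z'$ gives the claim.

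Cover the ball of radius $B+j$ in $V$ by $Q\le(1+2(B+j)/r)^l$ balls of radius $r$. This splits $\mathcal C_j$ into at most $Q$ pieces $\mathcal U$, according to the projection of $u(\mathbf x)$ onto $V$. Each piece satisfies
$$\mathrm{gw}(\mathcal U(\mathbf x))\le r\sqrt l+\tau_j(l),\qquad\mathrm{gw}(\mathcal U(\mathbf z))\le\mathrm{gw}(\mathcal U(\mathbf x))+\beta_j(r).$$
Constants cancel in increments, and convex hulls do not change linear suprema. The width in (11) at level $j+1$ is therefore the expected maximum of at most $2Q$ variables
$$\sup_{u\in\mathcal U}\ \pm\big\langle\zeta,\ \mathrm{relu}(u(\mathbf x))-\mathrm{relu}(u(\mathbf z))\big\rangle.$$
Each is $r$-Lipschitz in $\zeta$, and by (F2) its mean is at most $\mathrm{gw}(\mathcal U(\mathbf x))+\mathrm{gw}(\mathcal U(\mathbf z))$. The expected maximum is thus at most
$$\beta_j(r)+2\tau_j(l)+2r\sqrt l+r\sqrt{2\log(2Q)}.$$
The last two terms sum to at most $4r\sqrt{l\log(e+2(B+j)/r)}$. Minimizing over $l$ proves (11). Taking $z^i=z(x^i)$ and applying (F2) justifies $R_t$.

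*Size of the penalty.* Fix $p>d\ge2$. Let $\eta_t=Ce^{-t/2}$ be the threshold in Theorem 2, with $C>1$. Each $\beta_j$ is nondecreasing, and choosing $l=1$ in (4) shows that $\beta_j(2B)\le C$ at every time.

Put $\theta_2=1/2$ and $\theta_{j+1}=2\theta_j/(p+2\theta_j)$. We claim that, for $j\ge2$,
$$\beta_j(r)\le Cr^{\theta_j}\sqrt{\log(e/r)}\qquad(\eta_t\le r\le1).\tag{12}$$
The range is empty for $t=0$. For $t\ge1$, the matrix of states is the product of $W_D$ and a matrix of $N$ bounded feature vectors. By (F4), $\sum_is_i\le C$. Hence $\tau_1(l)^2\le s_{l+1}\sum_is_i\le C/l$, and the choice $l=\lceil1/r\rceil$ proves (12) for $j=2$.

For the induction step, let $q=r^{2/(p+2\theta_j)}\in[r,1]$. If $q_l>q$, the first $l+1$ selected points have pairwise distances greater than $q$. Theorem 2 therefore supplies an $l\le Cq^{-p}$ with $q_l\le q$. Substituting it in (4) gives
$$\beta_{j+1}(r)\le C\big(r^{\theta_j}+q^{\theta_j}+rq^{-p/2}\big)\sqrt{\log(e/r)}.$$
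All three powers are at most $r^{\theta_{j+1}}$, so (12) follows. Consequently, for every $\theta\in(0,\theta_D)$,
$$\beta_D(r)\le C(r+\eta_t)^\theta\qquad\text{for all }t\text{ and }0\le r\le2B.$$

Among a fresh state and the $N$ anchors from time $t$, those farther than $r$ from all the others form a separated set. Exchangeability and Theorem 2 give $\Pr(\varrho(x_t)>r)\le Cr^{-p}/N$ for $\eta_t\le r\le1$. Since $p>2$ and $\varrho(x_t)\le2B$, integration yields $\mathbb E\varrho(x_t)^2\le C(e^{-t}+N^{-2/p})$. By Jensen's inequality,
$$\mathbb ER_t+\frac{\mathbb E\|\rho\|_{S_t}}{\sqrt N}\le\frac C{\sqrt N}\big(e^{-\theta t/2}+N^{-\theta/p}\big).$$
Average over $t$ and use Theorem 1 and Remark 2. Since $\theta_D/p\to\alpha_D$ as $p\downarrow d$, we can arrange $\theta/p\ge\alpha$. ∎

#### 5) Proof of Theorem 5

*Reduction to hidden signs.* We use the standard hypercube argument. Let $\mathcal D$ give mass $1/(4N)$ to each of $J\le4N$ points $\xi^j$, and put any remaining mass on a common fixed point. Suppose a family $f_\omega\in\mathcal F$, $\omega\in\{\pm1\}^J$, satisfies Assumption 1 and has these properties:

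- The trajectory from $\xi^j$ depends on $\omega$ only through $\omega_j$.
- It is at $\xi^j$ for at least a fraction $\tau$ of the times $0,\dots,T-1$.
- The two possible values of $f_\omega(\xi^j)$ are at distance $2a\le2B$.

Draw $\omega$ uniformly. With probability at least $1/2$, no observed trajectory starts at $\xi^j$, and then $\omega_j$ is still uniform given the data. Since $\ell$ is subadditive, the conditional expected loss at $\xi^j$ is then at least $a$. Hence
$$\mathfrak M(N,T)\ge\frac{\tau aJ}{8N}.\tag{13}$$
It suffices to obtain each term of the theorem separately.

*The term $1/(T\sqrt N)$.* Take $J=4N$, $n=J+1$ and $\xi^j=B\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. For kernels, put $u_j=\kappa(\cdot,\xi^j)-\kappa(\cdot,-\xi^j)$. This function vanishes wherever the $j$th coordinate is zero. The $u_j$ are therefore orthogonal, with $\|u_j\|_{\mathbb H}^2\le2$, and $u_j(\xi^j)$ is a positive constant. For small $c$, the map
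$$f_\omega=\frac c{\sqrt N}\Big(\sum_j\omega_ju_j\Big)\mathbf e_n$$
belongs to the class. For networks, let $u_j$ be the $j$th coordinate function, and carry the positive and negative parts of the sum through the layers. In both cases the trajectory is $\xi^j,\ \omega_ja\mathbf e_n,\ 0,\ 0,\dots$, with $a\asymp N^{-1/2}$. Apply (13) with $\tau=1/T$.

*The term $1/N$.* Take $n=J=1$, $\xi^1=b$ and $f_\pm=\pm f$, where
$$f=b\,\frac{\kappa(\cdot,b)-\kappa(\cdot,-b)}{1-\kappa(b,-b)}.$$
This function is odd and satisfies $f(b)=b$. Its squared norm is $2b^2/(1-\mathbb Ee^{-4\Gamma b^2})$, which tends to $M^2/d<M^2$ as $b\downarrow0$. Fix a small $b\le B$, put the remaining mass at zero, and apply (13) with $a=b$ and $\tau=1/2$. This proves i).

*Part ii), $\nu\le3$.* Let $n=m+1$ and write $x=(z,y)\in\mathbb R^m\times\mathbb R$. We first construct $\iota\in\mathbb H^m$ such that
$$\iota(z,y)=z\text{ near the origin},\qquad\sum_i\|\iota_i\|_{\mathbb H}^2<M^2.\tag{14}$$
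A continuous functional on $H^{\nu+n/2}$ that annihilates $C_c^\infty(\mathbb R^n\setminus\{0\})$ is a distribution supported at zero. It is thus a finite combination of derivatives at zero, and the Fourier form of the dual norm forces their orders to be below $\nu$. By Hahn–Banach, every function in $\mathbb H$ whose derivatives of order below $\nu$ vanish at zero lies in the closure $\mathbb H_0$ of $C_c^\infty(\mathbb R^n\setminus\{0\})$.

Let $\chi$ be a smooth radial cutoff, equal to one near zero and supported in the ball of radius $1/3$. If $\nu\le1$, then $\chi z_i\in\mathbb H_0$. Subtracting approximants gives functions equal to $z_i$ near zero with arbitrarily small norm, which proves (14).

If $\nu>1$, put $F(s)=\mathbb E[\Gamma e^{-\Gamma s}]/\mathbb E\Gamma$ and
$$g_i(x)=z_iF(\|x\|^2)=\frac{\partial_{x_i'}\kappa(x,x')|_{x'=0}}{2\mathbb E\Gamma}.$$
The reproducing property gives $\|g_i\|_{\mathbb H}^2=1/(2\mathbb E\Gamma)=M^2/d$. The function $g_i-\chi z_i$ is odd and has zero gradient at zero. It therefore lies in $\mathbb H_0$ when $\nu\le3$. So $g_i$ is a limit of functions equal to $z_i$ near zero, and (14) follows from $m<d$.

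Fix $b\le B/2$ such that $\iota(z,y)=z$ on the ball of radius $2b$. Choose $J=4N$ points $z^j$ with $\|z^j\|\le b$, first coordinate at least $b/2$, and pairwise distances at least $h=cN^{-1/m}\le b/2$. Put $\xi^j=(z^j,0)$ and
$$u_\omega(x)=\sum_j\omega_j\,\chi\big((x-\xi^j)/h\big).$$
The summands have disjoint supports. Scaling at integer orders, followed by interpolation, gives
$$\|u_\omega\|_{H^s(\mathbb R^n)}\le C\sqrt N\,h^{n/2-s}\qquad(s\ge0).\tag{15}$$
By (F5) and (14), the map $f_\omega=(-\iota,\,au_\omega)$ belongs to the class for $a=ch^\nu/\sqrt N\le b$ with $c$ small. Since $u_\omega$ vanishes where the first coordinate is negative, the trajectories are
$$(z^j,0)\ \mapsto\ (-z^j,a\omega_j)\ \mapsto\ (z^j,0).\tag{16}$$
Now (13) with $\tau=1/2$ gives $\mathfrak M(N,T)\ge cN^{-1/2-\nu/m}$.

*Part ii), $\nu>3$.* The case $\nu=\infty$ is part i), so let $\nu$ be finite. Take $z\in\mathbb R^{m+1}$ and choose the points $z^j$ as before, but on the sphere $\|z\|=b$. Fix $\bar\lambda>1$ with $\bar\lambda^2(m+1)<d$. For $\lambda\in[1,\bar\lambda]$, the map $\iota(x)=\lambda F(\|x\|^2)z$ has squared norm at most $\bar\lambda^2(m+1)M^2/d<M^2$. Thus $a=ch^\nu/\sqrt N\le b$ is admissible for all these $\lambda$.

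Two steps of $f_\omega=(-\iota,au_\omega)$ send $(z^j,0)$ to $(G(\lambda)z^j,0)$, where
$$G(\lambda)=\lambda^2F(b^2)\,F\big(\lambda^2F(b^2)^2b^2+a^2\big).$$
Since $F\le F(0)=1$ and $F$ is continuous, a small enough constant $b$ ensures Assumption 1 and $G(1)\le1<G(\bar\lambda)$. Choose $\lambda$ with $G(\lambda)=1$. This choice does not depend on $\omega$, and (13) applies as before.

*Part iii).* We realize (16) with a network. Choose the points $z^j\in\mathbb R^m$ as in the case $\nu\le3$, with $b<1$, and define $u_\omega$ on $\mathbb R^m$ by bumps centered at them. By (15), (F5) and Carathéodory's theorem, there is a finite sum with
$$u_\omega(z)=\Theta\sum_ic_i\,\mathrm{relu}\big(w_i^\top(z,1)\big)\quad\text{at all points }z=\pm z^j.$$
Here $\sum_i|c_i|\le1$, $\|w_i\|^2\le2$, and $\Theta=C\sqrt Nh^{-3/2}$ does not depend on $\omega$.

The network ignores $y$ and has two parallel blocks. The first passes the nonnegative vector $z+b\mathbf 1$ through identity matrices and outputs $-z$. It adds at most $m(1+b^2)$ to each squared Frobenius norm.

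The second block has first-layer rows $\varepsilon\sqrt{|c_i|}\,w_i$ and readout weights $\varepsilon\,\mathrm{sign}(c_i)\sqrt{|c_i|}$. If $D>2$, it carries the positive and negative parts of the readout through the remaining layers, with gain $\varepsilon$ per layer. It outputs $\varepsilon^Du_\omega/\Theta$ and adds at most $2\varepsilon^2$ to each squared norm.

Since $m<M^2$, small constants $b$ and $\varepsilon$ satisfy all the constraints. Padding with zeros gives a common width. Thus (16) holds with $a=\varepsilon^D/\Theta\asymp N^{-1/2-3/(2m)}$, and (13) completes the proof. ∎
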